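# Nearest-Neighbor Exploration Is Minimax Optimal: On-Policy Imitation Learning at the Dimension of the Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical imitation learners often explore with a heuristic. They raise the reward of a state by $\log(1+\text{distance to its }k\text{-th nearest neighbor in the current batch})$ and update the policy from sampled returns. Existing guarantees replace this bonus by a confidence bound. We prove that the heuristic bonus itself attains the minimax rate. For any fixed $k\ge1$, we combine it with natural policy gradient and a nearest-neighbor critic built on clipped Monte Carlo returns. On a state space of dimension $D\ge2$, the method minimizes the curiosity-regularized imitation loss of Zhao et al. (2025) at the rate $T^{-1/(D+2)}$ in $T$ episodes, with polynomial dependence on the horizon. Each batch serves one update, and the rewards may be discontinuous and change at every iteration. The dynamics need to be smooth only along the policy we compete with. If the bonus is paid only where the demonstrations are much closer than the batch, then $D$ becomes the dimension of the demonstrations, and the rest of the state space may be arbitrary. A lower bound matches the dependence on $T$, the number of actions and the smoothness constant, up to logarithms.

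## 1 Introduction

An imitation learner with few demonstrations must find out for itself how the environment behaves, especially if it is to improve on the expert. Zhao et al. (2025) address this with Imitation Learning with Double Exploration (ILDE). It adds two terms to an adversarial imitation reward: a curiosity reward trained on the demonstrations, and an exploration bonus.

ILDE comes in two versions. The analyzed version uses a confidence width inside fitted policy evaluation. The implemented version adds the nearest-neighbor state entropy bonus of Seo et al. (2021) to sampled returns. The authors note that their analysis does not transfer to the second version. Although this bonus is widely used, we know of no finite-sample exploration guarantee for it.

There are two obstacles. First, the bonus is not a confidence bound. With $k$ fixed it tends to zero as the batch grows, while an average of $k$ returns stays noisy. Second, the bonus enters the returns that the critic must estimate. Increasing it therefore increases the error it is meant to cover.

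We overcome both by proving optimism only *in expectation*. Mirror descent averages the critic's noise across fresh batches, so the bonus has to cover only the critic's bias. That bias is at most proportional to the nearest-neighbor distance. The function $\log(1+x)$ is steep enough near zero to cover it, and grows slowly enough that the feedback through the returns stays bounded.

Our contributions are the following.

- In Section 4 we prove a regret bound for natural policy gradient with the nearest-neighbor bonus (Theorem 1). It holds in every MDP with finitely many actions and for arbitrary bounded rewards. Nonsmooth dynamics are charged only where the comparator policy meets them.
- In Section 5 we obtain the rate $T^{-1/(D+2)}$ for the ILDE loss, without a convexity assumption on the discriminator. With the state-only bonus this is a sample complexity bound. With its state–action form, it is also a regret bound for a purely on-policy algorithm.
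- Also in Section 5, we show that demonstrations without action labels remove the size of the state space from the bound. Only the covering numbers of the demonstrated states remain.
- In Section 6 we prove the matching lower bound.

## 2 Related Work

**State entropy bonuses.** Nearest-neighbor entropy rewards were developed by Mutti et al. (2021), Liu and Abbeel (2021) and Seo et al. (2021). Hazan et al. (2019) maximize state entropy with a planning oracle or in finite MDPs. Bolland et al. (2024) study how such terms change the optimization landscape. Viteri et al. (2026) show that maximizing state entropy need not gather useful information. These works do not bound the task regret of the nearest-neighbor bonus.

**Optimistic policy optimization.** Running exponential weights at every state goes back to Even-Dar et al. (2009). We take fresh batches, and their division into $H$ groups, from Liu et al. (2023). They obtain $\epsilon^{-4}$ sample complexity on-policy and $\epsilon^{-3}$ with data reuse; see also Lin et al. (2026).

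Agarwal et al. (2020) combine bonuses, Monte Carlo returns and a stored policy cover. They also measure misspecification under the comparator, at a much larger sample cost. Giving the critic half of the bonus is a device of Zanette et al. (2021). Luo et al. (2021) control the feedback of bonuses in another way, by dilation.

**Reinforcement learning in metric spaces.** Pazis and Parr (2013) use nearest neighbors for optimistic exploration, with $k$ growing as the accuracy improves. For a fixed reward, value-based methods already attain regret $T^{(D+1)/(D+2)}$ (Song and Sun, 2019; Sinclair et al., 2019; Cao and Krishnamurthy, 2020). They assume a globally Lipschitz $Q^*$, a condition incomparable with ours. Recent minimax results treat Sobolev kernels (Hu and Simchi-Levi, 2026) and tabular adversarial MDPs (Li and Tsuchiya, 2026).

Two of our ideas have relatives elsewhere. Smoothness only near the optimum appears in bandits (Bubeck et al., 2011). Averaging away the noise of a fixed number of neighbors appears in matching estimators (Abadie and Imbens, 2006).

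**Theoretical guarantees for imitation learning.** The bounds of Xu et al. (2024), Zhao et al. (2025) and Zhou et al. (2026) multiply an eluder-type dimension by a metric entropy. The tabular interaction bound of Xu et al. (2023) is quadratic in the number of states. For unregularized imitation, substituting $\epsilon^{-D}$ for each factor gives at best $\epsilon^{-2D-2}$ episodes, where we need $\epsilon^{-D-2}$. Sun et al. (2019) imitate from states alone, using global policy and discriminator classes with a completeness condition.

## 3 Preliminaries

An episodic MDP has a standard Borel state space $\mathcal S$, actions $\{1,\dots,A\}$ with $A\ge2$, horizon $H$, unknown kernels $\mathbb P_h$ and a fixed initial state $s_1$. Policies are Markov. For a bounded measurable reward $g=(g_h)$, write
$$J(\pi,g)=\mathbb E_\pi\sum_{h=1}^H g_h(s_h,a_h,s_{h+1}).$$

The learner has a measurable feature map $f$ into a separable normed space. Let $\rho(s,x)=\min\{1,\|f(s)-f(x)\|\}$ and $\rho(s,\mathcal X)=\inf_{x\in\mathcal X}\rho(s,x)$. Fix a parameter $L\ge1$.

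**Definition 1 (Regular states).** A state $s$ is *regular at step $h$* if
$$\mathrm{TV}\big(\mathbb P_h(\cdot|s,a),\mathbb P_h(\cdot|x,a)\big)\le L\rho(s,x)\qquad\text{for all }x\text{ and }a.$$
Let $\mathcal G_h$ be any measurable set of such states. The learner need not know it. A policy is *regular* if, under that policy, $s_h\in\mathcal G_h$ almost surely for every $h$.

**Remark 1.** All states are regular exactly when $\mathbb P_hV(\cdot,a)$ is $L$-Lipschitz for every measurable $V:\mathcal S\to[0,1]$. This is the strong realizability assumption of Zhao et al. (2025) for the Lipschitz class. For example, take $f$ to be the identity and let $s'=F(s,a)+\sigma\xi$, where $F$ is $\kappa$-Lipschitz and $\xi$ is standard Gaussian. Pinsker's inequality gives $L=\max\{1,\kappa/(2\sigma)\}$, and this remains valid if $s'$ is projected onto a box.

**Definition 2 (Dimension).** Let $\mathcal N(\mathcal X,u)$ be the least number of sets of $\rho$-diameter at most $u$ that cover $\mathcal X$. The set $\mathcal X$ has *dimension $(C,D)$* if $\mathcal N(\mathcal X,u)\le Cu^{-D}$ for all $u\in(0,1]$. Throughout, $D\ge2$.

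**Imitation learning.** We use the objective of Zhao et al. (2025). Let $\pi^E$ be the expert, and let $\mathcal R$ be a symmetric class of rewards $r_h(s,a)\in[-1,1]$. Let $c_h(s,a,s')\in[0,1]$ be the prediction error of a dynamics model trained on the demonstrations. For $\lambda\ge0$, set
$$\ell(\pi,r)=J(\pi^E,r)-J(\pi,r)-\lambda J(\pi,c),\qquad \ell(\pi)=\sup_{r\in\mathcal R}\ell(\pi,r).$$
Let $\hat J_E(r)$ be the mean return of the demonstrations, and let $\epsilon_E=\sup_{r\in\mathcal R}|\hat J_E(r)-J(\pi^E,r)|$. We condition on the demonstrations unless we say otherwise. The notation $\tilde O$ hides constants and logarithmic factors.

## 4 ILDE with Nearest Neighbors (ILDE-NN)

### 4.1 Algorithm

The algorithm takes a nonempty *guide set* $\mathcal X\subseteq\mathcal S$, which says where novelty matters. The two main choices are $\mathcal S$ itself and the set of demonstrated states. Its constants are
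$$M_h=3(H-h+1),\quad \beta=12H,\quad \gamma=26LH^2\log(13LH^2),\quad \eta=\frac{1}{3H}\sqrt{\frac{8\log A}{K}}.$$
It runs in one of two modes. In *state mode* the reward bonus depends only on the state. In *pair mode* it depends on the state and the action.

**Algorithm 1 (ILDE-NN).** The inputs are $K,N,k\ge1$, the guide set and the mode. Start from the uniform policy $\pi^1$. For $t=1,\dots,K$:

1. Collect a group $\mathcal D_0$ of $N$ episodes of $\pi^t$.
2. Choose a reward $g^t$ with values in $[0,1]$, using anything observed so far.
3. For each $h\in[H]$, collect a fresh group $\mathcal D_h$ of $N$ episodes of $\pi^t$. In state mode, replace the action at step $h$ of these episodes by an independent uniform action.
4. Compute the bonuses (1), the returns (2) and the critic (3).
5. Set $\pi_h^{t+1}(a|s)\propto\pi_h^t(a|s)\exp(\eta Q_h^t(s,a))$.

Output a uniformly chosen iterate $\pi_{\rm out}\in\{\pi^1,\dots,\pi^K\}$. The total number of episodes is $T=(H+1)KN$.

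**Exploration bonus.** Given $(s,a)$, consider the episodes of $\mathcal D_h$ that take action $a$ at step $h$. Let $I_h(s,a)$ be the $k$ of them whose step-$h$ states are nearest to $s$, with ties broken by index. Let $R_h(s,a)$ be the largest of these $k$ distances. If fewer than $k$ such episodes exist, put $R_h(s,a)=1$. Define
$$b_h(s,a)=\beta\log\big(1+\gamma R_h(s,a)\big)\,\mathbf 1\{R_h(s,a)>8\rho(s,\mathcal X)\}.\tag{1}$$

The bonus added to the reward is $\tilde b_h(s,a)=b_h(s,a)$ in pair mode and $\tilde b_h(s,a)=b_h(s,1)$ in state mode. In state mode, the episodes with action $1$ form a random subsample of the batch. So for $\mathcal X=\mathcal S$, the term $\tilde b_h$ is the state entropy bonus of practical ILDE, with weight $\beta$, feature scale $\gamma$ and capped distances.

**Critic.** For an episode $i\in\mathcal D_h$, its return after step $h$ is
$$G^i_{h+1}=\sum_{j=h+1}^H\big[g_j^t(s^i_j,a^i_j,s^i_{j+1})+\tilde b_j(s^i_j,a^i_j)\big].\tag{2}$$
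The critic averages the clipped returns of the neighbors:
$$Q_h^t(s,a)=\frac1k\sum_{i\in I_h(s,a)}\min\Big\{M_h,\ g_h^t(s,a,s^i_{h+1})+\tfrac12b_h(s,a)+G^i_{h+1}\Big\}.\tag{3}$$
If there are fewer than $k$ neighbors, put $Q_h^t(s,a)=M_h$. No Bellman backup or confidence set is computed. Evaluating $\pi^t$ at a state takes $A(t-1)$ nearest-neighbor queries in past batches.

### 4.2 Theoretical Analysis

The guarantee involves two quantities. The first bounds the expected bonus of an episode:
$$\mathrm{Bon}(N)=12H^2\sum_{j\ge0}\log(1+\gamma2^{-j})\min\Big\{1,\frac{kA\,\mathcal N(\mathcal X,2^{-j-2})}{N}\Big\}.$$
The second measures how far a comparator strays from the guide set and from the regular states:
$$\mathrm{Dev}(\pi)=6H\sum_{h=1}^H\mathbb E_\pi\big[8L\rho(s_h,\mathcal X)+\mathbf 1\{s_h\notin\mathcal G_h\}\big].$$

**Theorem 1 (Regret bound for Algorithm 1).** Fix any MDP, any policy $\pi$ and $\delta\in(0,1)$. In either mode, with probability at least $1-\delta$,
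$$\frac1K\sum_{t=1}^K\big[J(\pi,g^t)-J(\pi^t,g^t)\big]\le5H^2\sqrt{\frac{\log(A/\delta)}{K}}+\mathrm{Bon}(N)+\mathrm{Dev}(\pi).\tag{4}$$
The bound also holds in expectation, with $\delta=1$. Moreover:

(a) If $\mathcal X$ has dimension $(C,D)$, then $\mathrm{Bon}(N)\le192H^2\gamma\,(kAC/N)^{1/D}$.

(b) If $\mathcal X$ is finite, then $\mathrm{Bon}(N)\le24H^2\log^2(1+\gamma)\,kA|\mathcal X|/N$.

**Remark 2.** The bound has no term of order $1/\sqrt k$, so $k=1$ is allowed. It contains no concentrability coefficient and no complexity measure of the rewards. If $\mathcal X=\mathcal S$ and $\pi$ is regular, then $\mathrm{Dev}(\pi)=0$, however irregular the other states visited by the learner are.

**Remark 3.** The theorem of Zhao et al. (2025) gives no rate for the Lipschitz class on a $D$-dimensional cube. Its batch size $N$ must dominate the metric entropy at scale $1/N$, which is of order at least $N^D$.

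## 5 Imitation with Limited Demonstrations

**Imitation reward module.** Let $\hat J_t(r)$ be the mean return of $r$ on $\mathcal D_0$ in iteration $t$. In step 2, fit the discriminator to this batch:
$$r^t\in\arg\max_{r\in\mathcal R'}\big[\hat J_E(r)-\hat J_t(r)\big],\qquad g^t=\frac{1+r^t+\lambda c}{2+\lambda}.\tag{5}$$
Here $\mathcal R'$ is $\mathcal R$, or any subclass on which $\hat J_E(r)-J(\pi,r)$ has the same supremum for every $\pi$. We assume that a measurable maximizer exists. Define the sampling error
$$\epsilon_{\mathcal R}(N)=\sup_\pi\,\mathbb E\sup_{r\in\mathcal R'}|\hat J(r)-J(\pi,r)|,$$
where $\hat J$ is the mean over $N$ independent episodes of $\pi$.

**Theorem 2.** With the rewards (5), in either mode,
$$\mathbb E\,\ell(\pi_{\rm out})\le\inf_\pi\big\{\ell(\pi)+(2+\lambda)\mathrm{Dev}(\pi)\big\}+(2+\lambda)\Big(5H^2\sqrt{\tfrac{\log A}{K}}+\mathrm{Bon}(N)\Big)+2\epsilon_{\mathcal R}(N)+2\epsilon_E.$$

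The worst-case reward in $\ell$ is chosen after $\pi_{\rm out}$ is drawn. The guarantee therefore concerns a single Markov policy.

**Assumption 1.** For a constant $c_0$, we have $\epsilon_{\mathcal R}(N)\le c_0H(C/N)^{1/D}\log^{3/2}(2N)$.

This holds for every class with the parametric error $O(H/\sqrt N)$. It also holds for *Wasserstein imitation*, where each $r_h$ ranges over all $1$-Lipschitz functions $\mathcal S\to[-1,1]$. In that case only the demonstrated states need to have dimension $(C,D)$; see Lemma 4.

**Corollary 1 (Optimal rate).** Let $\mathcal X$ have dimension $(C,D)$ and let Assumption 1 hold. For $\epsilon\in(0,1]$, take $K=\lceil H^4/\epsilon^2\rceil$ and $N=\lceil kAC(H^4L/\epsilon)^D\rceil$. Then
$$\mathbb E\,\ell(\pi_{\rm out})\le\inf_\pi\big\{\ell(\pi)+(2+\lambda)\mathrm{Dev}(\pi)\big\}+\tilde O\big((1+\lambda)\epsilon\big)+2\epsilon_E,$$
and the number of episodes $T$ satisfies
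$$\epsilon\le2H^4\big(kACL^D/T\big)^{1/(D+2)}.$$
In pair mode with $\mathcal X=\mathcal S$, the expected sum over all episodes of the excess loss against any regular policy is at most
$$\tilde O\Big((1+\lambda)H^4(kACL^D)^{\frac1{D+2}}\,T^{\frac{D+1}{D+2}}\Big)+2\epsilon_ET.$$

**Remark 4.** The same regret, without $\lambda$ and $\epsilon_E$, holds against an oblivious adversary who picks an arbitrary reward for each episode and reveals it afterwards. Apply Theorem 1 in pair mode, with $g^t$ the average reward of iteration $t$.

The next result makes no assumption on the size of $\mathcal S$.

**Corollary 2 (Only the demonstrations' dimension matters).** Consider Wasserstein imitation from $n$ independent state-only episodes of a regular expert. Suppose the expert's states lie almost surely in a set of dimension $(C,D)$. Let $\mathcal X$ be the set of demonstrated states. Then Corollary 1 applies, and on average over the demonstrations,
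$$\mathbb E\,\mathrm{Dev}(\pi^E)\le96H^2L(C/n)^{1/D},\qquad \mathbb E\,\epsilon_E=\tilde O\big(H(C/n)^{1/D}\big).$$
In particular, $\mathbb E[\ell(\pi_{\rm out})-\ell(\pi^E)]\le\tilde O((1+\lambda)\epsilon)$ once $n\ge C(H^2L/\epsilon)^D$.

**Remark 5 (Partial demonstrations).** Let $\mathcal X$ be the states in any fragment of a demonstration. Take $K=\lceil H^4/\epsilon^2\rceil$ and $N=\lceil H^2kA|\mathcal X|/\epsilon\rceil$. By Theorem 1(b), the right side of (4) is $\tilde O(\epsilon)+\mathrm{Dev}(\pi)$ after $O(H^7kA|\mathcal X|/\epsilon^3)$ episodes. A regular comparator may reorder or repeat the demonstrated states at no cost.

**Remark 6 (Beyond-expert performance).** Suppose the true reward is aligned with curiosity, in the sense that $r^*=r+\lambda c$ for some $r\in\mathcal R$. Since $\ell(\pi^E)=-\lambda J(\pi^E,c)$, every policy satisfies
$$J(\pi,r^*)-J(\pi^E,r^*)=\ell(\pi^E)-\ell(\pi,r)\ge\ell(\pi^E)-\ell(\pi).$$
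If some policy has $\ell(\pi)+(2+\lambda)\mathrm{Dev}(\pi)\le\ell(\pi^E)-\Gamma$, then $\pi_{\rm out}$ beats the expert in expectation by at least $\Gamma$ minus the error terms of Theorem 2. This step is the game-value argument of Syed and Schapire (2007).

## 6 Lower Bound

**Theorem 3.** Let $D\ge2$ be an integer and let $T\ge A(4L)^D$. Consider any learner that outputs $\hat\pi$ after $T$ episodes and any number of state-only demonstrations. There is an instance with $H=3$, $\lambda=0$, $|\mathcal R|=2$, a state space of dimension $(2^D,D)$ and all states regular, on which
$$\mathbb E\,\ell(\hat\pi)-\min_\pi\ell(\pi)\ge\frac1{20}\big(AL^D/T\big)^{1/(D+2)}.$$
This remains true if the actions of the first $\lfloor(L^2T/A)^{D/(D+2)}\rfloor$ demonstrations are revealed.

Taking $\hat\pi$ to be the policy of a random episode gives the corresponding regret bound. Thus, for fixed $H$, $k$ and $\lambda$, Corollary 1 is optimal in $T$, $A$ and $L$ up to logarithms. No method that reuses old data can improve this rate.

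## 7 Conclusion

The nearest-neighbor bonus of practical ILDE gives minimax-optimal exploration, although it is not a confidence bound. With fresh batches it only has to cover the critic's bias, and only along the comparator. This is why demonstrations can replace the dimension of the state space by their own.

**Limitations.** We analyze exponential weights with a nearest-neighbor critic and split batches, and prove nothing about PPO with neural networks. Past batches are stored to represent the policy. Regularity in total variation generally fails for noiseless continuous dynamics, and $L$ must be supplied. State mode uses one random action per critic episode, so we obtain its optimal sample complexity but not optimal regret. The powers of $H$ are not optimized. Beyond-expert performance still requires an alignment condition such as that of Remark 6.

## References

- Abadie, Imbens (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*.
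- Agarwal, Henaff, Kakade, Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*.
- Bolland, Lambrechts, Ernst (2024). Behind the myth of exploration in policy gradients. arXiv:2402.00162.
- Bubeck, Munos, Stoltz, Szepesvári (2011). X-armed bandits. *JMLR*.
- Cao, Krishnamurthy (2020). Provably adaptive reinforcement learning in metric spaces. *NeurIPS*.
- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Even-Dar, Kakade, Mansour (2009). Online Markov decision processes. *Mathematics of Operations Research*.
- Hazan, Kakade, Singh, Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- Hu, Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Hundrieser, Staudt, Munk (2024). Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'IHP, Probabilités et Statistiques*.
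- Li, Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Lin, Asad, Tan, Ishfaq, Szepesvári, Vaswani (2026). Optimistic actor-critic with parametric policies for linear Markov decision processes. arXiv:2603.28595.
- Liu, Abbeel (2021). Behavior from the void: Unsupervised active pre-training. *NeurIPS*.
- Liu, Weisz, György, Jin, Szepesvári (2023). Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. arXiv:2305.11032.
- Luo, Wei, Lee (2021). Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*.
- Mutti, Pratissoli, Restelli (2021). Task-agnostic exploration via policy gradient of a non-parametric state entropy estimate. *AAAI*.
- Pazis, Parr (2013). PAC optimal exploration in continuous space Markov decision processes. *AAAI*.
- Rigollet, Zeevi (2010). Nonparametric bandits with covariates. *COLT*.
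- Seo, Chen, Shin, Lee, Abbeel, Lee (2021). State entropy maximization with random encoders for efficient exploration. *ICML*.
- Sinclair, Banerjee, Yu (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*.
- Song, Sun (2019). Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475.
- Sun, Vemula, Boots, Bagnell (2019). Provably efficient imitation learning from observation alone. *ICML*.
- Syed, Schapire (2007). A game-theoretic approach to apprenticeship learning. *NeurIPS*.
- Viteri, Gomezjurado Gonzalez, Barrett (2026). When do intrinsic rewards lead to exploration? arXiv:2610.02159.
- Wainwright (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Xu, Li, Yu, Luo (2023). Provably efficient adversarial imitation learning with unknown transitions. *UAI*.
- Xu, Zhang, Chen, Sun, Yu (2024). Provably and practically efficient adversarial imitation learning with general function approximation. arXiv:2411.00610.
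- Zanette, Cheng, Agarwal (2021). Cautiously optimistic policy optimization and exploration with linear function approximation. *COLT*.
- Zhao, Yu, Bossens, Tsang, Gu (2025). Beyond-expert performance with limited demonstrations: Efficient imitation learning with double exploration. *ICLR*; arXiv:2506.20307.
- Zhou, Li, Braverman, Zhang (2026). Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

## Appendix A. Proof of Theorem 1

As in Liu et al. (2023), we apply exponential weights at each state and sum along the comparator. Their argument needs an optimistic Bellman inequality for the realized critic, which fails here. We instead compare the *mean* critic with an expected, softly clipped return.

Fix an iteration $t$. Condition on the history $\mathcal F_t$ through step 2, which fixes $\pi^t$ and $g=g^t$. The groups $\mathcal D_1,\dots,\mathcal D_H$ are then independent. Let $Z_h$ be the list of step-$h$ state–action pairs in $\mathcal D_h$. The objects $I_h$, $R_h$, $b_h$ and $\tilde b_h$ are functions of $Z_h$.

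Every return lies in $[0,B]$, where $B=H(1+\beta\log(1+\gamma))\ge3H$. We have
$$\gamma\ge LB.\tag{6}$$
To see this, put $x=13LH^2$. Then $1+\gamma=1+2x\log x\le x^2$ and $\log(1+\gamma)\ge1$. Hence $LB\le x\log(1+\gamma)\le2x\log x=\gamma$. This is where the logarithm in the bonus is used.

A *test episode* follows $\pi^t$ independently of the groups. Define its return $G_h$ from step $h$ onward as in (2), with $G_{H+1}=0$. Let $\Lambda_h(\cdot|s)$ be the law of $G_h$ when the episode starts from $s$ at step $h$. This law includes the randomness of $\mathcal D_h,\dots,\mathcal D_H$. Define
$$\psi_h(x)=\min\{x,M_h\}+\frac{(x-M_h)_+}{B},\qquad U_h(s)=\int\psi_h(x)\,\Lambda_h(dx|s).$$
Note that $U_{H+1}=0$.

**Lemma 1 (Hard and soft clipping).** For $h\in[H]$, $v\in[0,1]$, $b\ge0$ and $G\in[0,B]$,
$$v+\psi_{h+1}(G)+\min\{b/2,1\}\ \le\ \min\{M_h,\,v+b/2+G\}\ \le\ \psi_h(v+b+G)-\frac b{2B}.$$

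*Proof.* We have $\psi_{h+1}(G)\le\min\{G,M_{h+1}+1\}$. So the left side is at most $v+b/2+G$, and also at most $M_{h+1}+3=M_h$. For the second inequality, $\min\{M_h,x\}\le\psi_h(x)$ and $\psi_h$ has slope at least $1/B$ everywhere. ∎

Put $\zeta_h(s)=3H\big[8L\rho(s,\mathcal X)+\mathbf 1\{s\notin\mathcal G_h\}\big]$ and $\bar Q_h=\mathbb E[Q_h^t\mid\mathcal F_t]$.

**Lemma 2 (Optimism in expectation).** For all $h$, $s$ and $a$,
$$\bar Q_h(s,a)\ge\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}\big[g_h(s,a,s')+U_{h+1}(s')\big]-\zeta_h(s),\tag{7}$$
$$\big\langle\bar Q_h(s,\cdot),\pi_h^t(\cdot|s)\big\rangle\le U_h(s)+\zeta_h(s).\tag{8}$$

*Proof.* Fix $h,s,a$ and condition also on $Z_h$. Write $b=b_h(s,a)$, $R=R_h(s,a)$, $\zeta=\zeta_h(s)$ and $q=\mathbb E[Q_h^t(s,a)\mid\mathcal F_t,Z_h]$. Draw $s'\sim\mathbb P_h(\cdot|s,a)$ and then $G\sim\Lambda_{h+1}(\cdot|s')$. Put
$$v=g_h(s,a,s'),\qquad Y=\min\{M_h,\,v+b/2+G\}.$$
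With expectations over $(s',G)$, we claim that
$$\mathbb E[v+\psi_{h+1}(G)]-\zeta\ \le\ q\ \le\ \mathbb E\,\psi_h(v+b+G)+\zeta.\tag{9}$$

If $\zeta\ge3H$, the claim holds because $0\le q\le3H$, $v+\psi_{h+1}(G)\le3H$ and $\psi_h\ge0$. So assume $\zeta<3H$. Then $s$ is regular and $8\rho(s,\mathcal X)<1$.

*Case 1: $b\ge6H$.* Here $Q_h^t(s,a)=M_h=Y$, so Lemma 1 gives (9). This case includes the situation with fewer than $k$ neighbors, because then $R=1$ and $b=12H\log(1+\gamma)$.

*Case 2: $b<6H$.* There are now $k$ neighbors. Fix one of them, say $i$. After step $h$ it follows the Markov policy $\pi^t$, and its later bonuses are computed from groups independent of $\mathcal D_h$. Given $Z_h$, the pair $(s^i_{h+1},G^i_{h+1})$ therefore has law
$$\mathbb P_h(ds'|s_h^i,a)\,\Lambda_{h+1}(dG|s').$$
Since $s$ is regular, this law is within $LR$ in total variation of the law of $(s',G)$. The $i$-th summand of (3) is the same $[0,3H]$-valued function of its pair as $Y$ is of $(s',G)$. By linearity of expectation,
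$$|q-\mathbb EY|\le3HLR.$$

If $R\le8\rho(s,\mathcal X)$, this error is at most $\zeta$, and Lemma 1 gives (9).

Otherwise $b=12H\log(1+\gamma R)<6H$, so $\gamma R<1$. Since $\log(1+x)\ge x/2$ on $[0,1]$, inequality (6) gives $b\ge6H\gamma R\ge6HLBR$. Thus
$$3HLR\le\frac b{2B}\le\min\{b/2,1\}.$$
The slack on each side of Lemma 1 absorbs the error. This proves (9).

Averaging the first inequality of (9) over $Z_h$ gives (7).

For (8), start a test episode from $(s,a)$ at step $h$. Its pair $(s_{h+1},G_{h+1})$ has the law of $(s',G)$ and is independent of $Z_h$. Also, $\tilde b_h(s,a)$ and $b_h(s,a)$ have the same law. In pair mode they are equal. In state mode the actions in $Z_h$ are uniform and independent of the states, so exchanging the labels $1$ and $a$ preserves the law of $Z_h$. Averaging the second inequality of (9) over $Z_h$ therefore gives
$$\bar Q_h(s,a)\le\mathbb E[\psi_h(G_h)\mid s_h=s,\,a_h=a]+\zeta.$$
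Averaging over $a\sim\pi_h^t(\cdot|s)$ gives (8). ∎

**Lemma 3 (Expected bonus).** A test episode from $s_1$ satisfies $\mathbb E\sum_h\tilde b_h(s_h,a_h)\le\mathrm{Bon}(N)$. Bounds (a) and (b) of Theorem 1 hold.

*Proof.* Fix $h$. Let $\tilde a=a_h$ in pair mode and $\tilde a=1$ in state mode, and put $R=R_h(s_h,\tilde a)$.

For a measurable set $O$, let $F_O$ be the event that $s_h\in O$ and fewer than $k$ entries of $Z_h$ lie in $O\times\{\tilde a\}$. In pair mode, with $p_a=\Pr(s_h\in O,\,a_h=a)$,
$$\Pr(F_O)=\sum_ap_a\Pr(\mathrm{Bin}(N,p_a)<k).$$
In state mode, with $p=\Pr(s_h\in O)$,
$$\Pr(F_O)=p\,\Pr(\mathrm{Bin}(N,p/A)<k).$$
By Lemma 5, both are at most $kA/N$.

For $j\ge0$, let $E_j$ be the event that $2^{-j-1}<R\le2^{-j}$ and $R>8\rho(s_h,\mathcal X)$. Cover $\mathcal X$ by $\mathcal N(\mathcal X,2^{-j-2})$ sets of diameter at most $2^{-j-2}$. Enlarge each to its open $2^{-j-3}$-neighborhood, which has diameter at most $2^{-j-1}$.

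On $E_j$ we have $\rho(s_h,\mathcal X)<2^{-j-3}$, so $s_h$ lies in some enlarged set $O$. Since $R>2^{-j-1}$, the event $F_O$ occurs. Hence
$$\Pr(E_j)\le\min\{1,\ kA\,\mathcal N(\mathcal X,2^{-j-2})/N\}.$$
The bonus is at most $\beta\log(1+\gamma2^{-j})$ on $E_j$ and is zero outside $\bigcup_jE_j$. Summing over $j$ and $h$ proves the first claim.

For (a), put $u=4(kAC/N)^{1/D}$. Using $\log(1+x)\le x$ and $D\ge2$, the sum in $\mathrm{Bon}(N)$ is at most
$$\gamma\sum_{j\ge0}2^{-j}\min\{1,(u2^j)^D\}\le\gamma\sum_{j\ge0}\min\{2^{-j},u^22^j\}\le4\gamma u.$$

For (b), use $\mathcal N\le|\mathcal X|$. Splitting the sum at $2^j=\gamma$ and using $\gamma\ge66$ gives
$$\sum_{j\ge0}\log(1+\gamma2^{-j})\le(1+\log_2\gamma)\log(1+\gamma)+2\le2\log^2(1+\gamma).\qquad∎$$

**Proof of Theorem 1.** Let
$$X_t=\sum_{h=1}^H\mathbb E_\pi\big\langle Q_h^t(s_h,\cdot),\ \pi_h(\cdot|s_h)-\pi_h^t(\cdot|s_h)\big\rangle,$$
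where $\mathbb E_\pi$ integrates over an independent episode of $\pi$. Lemma 2 and telescoping give
$$\begin{aligned}\mathbb E[X_t\mid\mathcal F_t]&\ge\sum_h\mathbb E_\pi\big[g_h^t(s_h,a_h,s_{h+1})+U_{h+1}(s_{h+1})-U_h(s_h)-2\zeta_h(s_h)\big]\\&=J(\pi,g^t)-U_1(s_1)-\mathrm{Dev}(\pi).\end{aligned}$$
Since $\psi_1(x)\le x$, Lemma 3 gives $U_1(s_1)\le J(\pi^t,g^t)+\mathrm{Bon}(N)$. Therefore
$$J(\pi,g^t)-J(\pi^t,g^t)\le\mathbb E[X_t\mid\mathcal F_t]+\mathrm{Bon}(N)+\mathrm{Dev}(\pi).\tag{10}$$

Apply Lemma 6 at every $(h,s)$ with $M=3H$. The state distribution of $\pi$ does not depend on $t$, so on every sample path
$$\sum_tX_t\le3H^2\sqrt{K\log A/2}.$$
Together with (10), this proves the bound in expectation.

Since $|X_t|\le3H^2$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,
$$\sum_t\big(\mathbb E[X_t\mid\mathcal F_t]-X_t\big)\le3H^2\sqrt{2K\log(1/\delta)}.$$
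By Cauchy–Schwarz, the last two right sides sum to at most $5H^2\sqrt{K\log(A/\delta)}$. Summing (10) over $t$ proves (4). ∎

## Appendix B. Proofs for Section 5

**Proof of Theorem 2.** Let $e_t=\sup_{r\in\mathcal R'}|\hat J_t(r)-J(\pi^t,r)|$, so that $\mathbb Ee_t\le\epsilon_{\mathcal R}(N)$. By the choice of $\mathcal R'$ and $r^t$,
$$\sup_{r\in\mathcal R}\big[\hat J_E(r)-J(\pi^t,r)\big]\le\hat J_E(r^t)-J(\pi^t,r^t)+2e_t.$$
Hence $\ell(\pi^t)\le\ell(\pi^t,r^t)+2e_t+2\epsilon_E$. Every policy $\pi$ has $\ell(\pi)\ge\ell(\pi,r^t)$, so
$$\ell(\pi^t)-\ell(\pi)\le(2+\lambda)\big[J(\pi,g^t)-J(\pi^t,g^t)\big]+2e_t+2\epsilon_E.$$
Average over $t$, take expectations and apply Theorem 1. Then take the infimum over $\pi$. ∎

**Proof of Corollary 1.** The choice of $K$ gives $5H^2\sqrt{\log A/K}\le5\epsilon\sqrt{\log A}$. The choice of $N$ gives $(kAC/N)^{1/D}\le\epsilon/(H^4L)$. By Theorem 1(a) and Assumption 1, both $\mathrm{Bon}(N)$ and $\epsilon_{\mathcal R}(N)$ are then $\tilde O(\epsilon)$. Theorem 2 gives the first claim.

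Next, $T=(H+1)KN\le8H^{4D+5}kACL^D\epsilon^{-D-2}$, which rearranges to the bound on $\epsilon$.

In pair mode every episode of iteration $t$ follows $\pi^t$. The expected total excess loss against $\pi$ thus equals $T(\mathbb E\,\ell(\pi_{\rm out})-\ell(\pi))$. Finally, $\mathrm{Dev}(\pi)=0$ for a regular policy when $\mathcal X=\mathcal S$. ∎

The next lemma uses the lower complexity adaptation argument of Hundrieser et al. (2024).

**Lemma 4 (Wasserstein discriminators).** In Wasserstein imitation, suppose the set $\mathcal E$ of demonstrated states has dimension $(C,D)$. Then Assumption 1 holds for a suitable $\mathcal R'$, with an absolute constant $c_0$.

*Proof.* For $r\in\mathcal R$, define
$$r_h^\downarrow(s)=\max\Big\{-1,\ \max_{x\in\mathcal E}\big(r_h(x)-\rho(s,x)\big)\Big\}.$$
This reward belongs to $\mathcal R$, equals $r$ on $\mathcal E$, and is at most $r$ everywhere. So $\mathcal R'=\{r^\downarrow:r\in\mathcal R\}$ is admissible in (5). Also,
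$$\|r_h^\downarrow-\tilde r_h^\downarrow\|_\infty\le\max_{\mathcal E}|r_h-\tilde r_h|.$$

For $\alpha\in(0,1]$, partition $\mathcal E$ into at most $C(4/\alpha)^D$ sets of diameter at most $\alpha/4$, and pick one point in each. Divide $[-1,1]$ into at most $5/\alpha$ intervals of length at most $\alpha/2$. Two $1$-Lipschitz functions whose values at the chosen points fall in the same intervals differ by at most $\alpha$ on $\mathcal E$. At each step, the sup-norm metric entropy of $\mathcal R'$ is therefore at most $C(4/\alpha)^D\log(5/\alpha)$.

Put $\alpha_0=4(C/N)^{1/D}$. If $\alpha_0\ge1$, the claim is trivial. Otherwise apply Lemma 7. Its integrand is at most a constant times
$$(\alpha_0/\alpha)^{D/2}\sqrt{\log(2N)}\le(\alpha_0/\alpha)\sqrt{\log(2N)}.$$
Each step contributes $O(\alpha_0\log^{3/2}(2N))$. Summing over $h$ proves the lemma. ∎

**Proof of Corollary 2.** The demonstrated states inherit the dimension $(C,D)$, so Lemma 4 and Corollary 1 apply. The entropy calculation in Lemma 4, applied to Lipschitz functions on the set carrying the expert's states, bounds $\mathbb E\,\epsilon_E$.

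Let $s_h$ come from a new expert episode. Take a cover by sets of diameter at most $u$, and replace each set by its closure. Lemma 5 with $k=1$ gives $\Pr(\rho(s_h,\mathcal X)>u)\le Cu^{-D}/n$. Since $D\ge2$,
$$\mathbb E\,\rho(s_h,\mathcal X)\le\int_0^1\min\{1,Cu^{-D}/n\}\,du\le2(C/n)^{1/D}.$$
The expert is regular, so $\mathbb E\,\mathrm{Dev}(\pi^E)\le96H^2L(C/n)^{1/D}$. Taking $\pi=\pi^E$ in Corollary 1 gives the last claim. ∎

## Appendix C. Proof of Theorem 3

We embed the usual hard family for nonparametric contextual bandits (Rigollet and Zeevi, 2010).

**The instances.** Put $\Delta=(AL^D/(32T))^{1/(D+2)}$. The condition on $T$ gives $\Delta\le1/4$. Let $\mathcal S$ be the grid of spacing $\Delta/L$ in $[0,1]^D$, with the sup norm. It has dimension $(2^D,D)$ and $m\ge(L/\Delta)^D$ points. Thus
$$T\le\frac{mA}{32\Delta^2},\qquad (L^2T/A)^{D/(D+2)}\le\frac m2.$$

Choose two distinct points $x_+$ and $x_-$. For $\theta\in\{1,\dots,A\}^{\mathcal S}$, define the dynamics as follows.

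- The state $s_2$ is uniform on $\mathcal S$, whatever the first state and action.
- From $(x,a)$ at step 2, the next state is $x_+$ with probability $\frac12+\Delta\mathbf 1\{a=\theta_x\}$, and $x_-$ otherwise.
- The last transition is constant.

Distinct states are at least $\Delta/L$ apart, and their kernels differ by at most $\Delta$ in total variation. So all states are regular.

Let $\mathcal R=\{r,-r\}$, where $r$ pays $1$ for being at $x_+$ at step 3 and pays nothing otherwise. The expert plays $\theta_x$ at step 2 and action $1$ at the other steps. Then
$$\ell(\pi)=\frac\Delta m\sum_x\big(1-\pi_2(\theta_x|x)\big),\qquad\min_\pi\ell(\pi)=0.$$

**The testing argument.** Draw $\theta$ uniformly. The law of the demonstrated states does not depend on $\theta$. The action labels reveal $\theta_x$ for at most $m/2$ points.

Fix any other point $x$. Condition on the demonstrations and on all other coordinates of $\theta$. Then $\theta_x$ is still uniform. Let $P_a$ be the law of the interaction and output when $\theta_x=a$. Let $P_0$ be the law when every action at $x$ succeeds with probability $1/2$. Let $N_a$ count the episodes with $(s_2,a_2)=(x,a)$.

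We have $\sum_a\mathbb E_0N_a=T/m$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_a)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0N_a\le\tfrac83\Delta^2\,\mathbb E_0N_a.$$
By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_a\mathbb E_a\hat\pi_2(a|x)\le\frac1A+\sqrt{\frac{4\Delta^2T}{3mA}}\le\frac12+\frac1{\sqrt{24}}<\frac34.$$
This holds for at least $m/2$ points. Averaged over $\theta$, the loss is therefore at least
$$\frac\Delta8\ge\frac1{20}\big(AL^D/T\big)^{1/(D+2)},$$
so some $\theta$ attains the bound. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 5.** For $p\in[0,1]$ and integers $N,k\ge1$, we have $p\Pr(\mathrm{Bin}(N,p)<k)\le k/(N+1)$.

*Proof.* Sum the identity
$$p\Pr(\mathrm{Bin}(N,p)=j)=\frac{j+1}{N+1}\Pr(\mathrm{Bin}(N+1,p)=j+1)$$
over $j<k$. ∎

**Lemma 6 (Exponential weights; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** Let $Q^1,\dots,Q^K\in[0,M]^A$ be arbitrary. Let $p^1$ be uniform and $p^{t+1}\propto p^te^{\eta Q^t}$, with $\eta=M^{-1}\sqrt{8\log A/K}$. Then every distribution $p$ satisfies
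$$\sum_{t=1}^K\langle Q^t,p-p^t\rangle\le M\sqrt{K\log A/2}.$$

**Lemma 7 (Dudley's entropy bound; see Wainwright, 2019, Chapters 4 and 5).** Let $\Phi$ be a class of measurable $[-1,1]$-valued functions with finite sup-norm covering numbers $\mathcal N_\infty(\alpha)$. Let $X_1,\dots,X_N$ be independent and identically distributed. There is an absolute constant $c_1$ such that, for every $\alpha_0\in(0,1]$,
$$\mathbb E\sup_{\phi\in\Phi}\Big|\frac1N\sum_{i=1}^N\phi(X_i)-\mathbb E\phi(X_1)\Big|\le c_1\Big(\alpha_0+\int_{\alpha_0}^1\sqrt{\frac{\log(2\mathcal N_\infty(\alpha))}{N}}\,d\alpha\Big).$$
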